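\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\Pos}{\mathcal{P}}

\title{Screening Disadvantaged Agents with Many Skill Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

A school wants to admit students whose skill exceeds a threshold. It observes only a test score, the product of skill and costly effort, and each student has a private budget on effort. Beyhaghi, Camara, Hartline, Johnsen and Long (2023) solved this problem for two skill levels: some optimal admission rule is a slanted stair with at most one jump.

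This paper solves it for every finite joint distribution of skills and budgets. Some optimal rule is still a slanted stair. For every jump but at most one, the location is set by the maximum score of some type, and the height by the indifference of a skill level below the threshold. With $N$ types and $m$ skill levels below the threshold, we find an optimal rule in $O(m^2(2N+1)^{m+2})$ arithmetic operations, and a $(1-\eps)$-optimal rule in time polynomial in the input length and $1/\eps$. We also show that three skill levels can require $\Omega(N)$ jumps, and that with many skill levels exact optimization is NP-hard, even for two budgets drawn independently of skill. Under the Exponential Time Hypothesis, the exponent of an exact algorithm cannot be $o(m)$.

\section{Introduction}

A test score mixes what a student is able to do with how much time the student can afford to spend. \citet{BCHJL} model this as a screening problem. An agent has a private skill and a private budget on effort, and a principal commits to a probability of admission for each score. The principal gains from admitting \emph{high} types, whose skill is above a threshold, and loses from admitting \emph{low} types. Their main theorem treats one high and one low skill level. The optimal rule rises at exactly the rate at which the low skill finds effort not worth its cost, except for at most one upward jump. A search over $O(n^2)$ candidates finds it, where $n$ is the number of budgets.

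With several low skills, no single rate leaves all of them indifferent. A jump can attract some low skills and not others, and what it attracts depends on the jumps before it. This paper removes the restriction to two skills. We keep the model and its tie-breaking convention, and allow any distribution on finitely many types.

Our main result (Theorem~\ref{thm:main}) describes an optimal rule. It is a slanted stair whose slope is set by the most skilled low type. With at most one exception, each jump is \emph{anchored} at the maximum score of some type, and is \emph{tight}, meaning that it leaves some lower skill exactly indifferent. When there is only one low skill, no jump can be tight and only the exception remains. This recovers the one-jump theorem and extends it to any number of high skills.

The description leads to two algorithms (Theorem~\ref{thm:time}). One is exact and runs in polynomial time for any fixed number of low skills. The other is a fully polynomial approximation scheme for any number of skills. Its guarantee is multiplicative, although the objective is a difference of gains and losses that may nearly cancel.

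We then show that there is little room to improve these results. There are games with three skills and $n+1$ independent budgets in which every rule with $L$ linear pieces earns at most a $4L/n$ fraction of the optimum (Proposition~\ref{prop:three}). With many skills, exact optimization is NP-hard for two equally likely budgets independent of skill. The dependence of our exponent on the number of low skills is optimal up to a constant factor under the Exponential Time Hypothesis (Theorem~\ref{thm:hard}).

\paragraph*{Related Works}
The closest work is \citet{BCHJL}. The model, the slanted-stair form, and the idea of raising a rule along a low type's indifference line are theirs. We know of no later solution for more than two skills. Our proofs do not rely on their theorem.

Selling to a buyer with a private budget is studied by \citet{CG} and \citet{DW}. \citet{CM} point out that affordability constraints keep the seller's problem from being a linear program, and show that small menus can lose almost all revenue. Proposition~\ref{prop:three} is in the same spirit. In those papers the objective is the agent's payment. Here it is her allocation, with a sign that depends on her type.

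In strategic classification, \citet{BG} show the value of randomized rules whose slope is limited by the cost of manipulation. \citet{QY} study hiring with private manipulation ability and obtain asymptotically optimal rules. \citet{GL} study screening when only the agent's feasible set is private. \citet{ZCC} prove hardness results for mechanism design with general restrictions on misreports. Our hardness result concerns the much narrower restrictions that budgets create.

We use several standard tools: the payment identity of \citet{Mye}, with quality and allocation in the roles of allocation and payment; splitting a sequence at its maximum, as in the Cartesian trees of \citet{Vui}; knapsack rounding \citep{IK}; and grouping to obtain lower bounds on exponents, as in \citet{PW}.

\section{Setting and Fundamental Structures}

An \emph{admission game} consists of a threshold $\tau$ and a distribution on $N$ types. Type $t$ has skill $s_t>0$ and budget $b_t\in(0,1]$, and the two may be correlated. Effort $e\le b_t$ produces quality $q=s_te$. We call $1/s_t$ the \emph{cost} of the type and $Q_t=s_tb_t$ its \emph{cap}. The principal commits to a \emph{rule} $y:\R_+\to[0,1]$, and type $t$ chooses $q\in[0,Q_t]$ to maximize $y(q)-q/s_t$. If her resulting allocation is $x_t(y)$, the principal's payoff is
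\[
u_P(y)=\sum_t w_t\,x_t(y),\qquad\text{where } w_t=\Pr[t]\,(s_t-\tau)
\]
is the \emph{weight} of $t$. Let $\OPT=\sup_y u_P(y)$. In computational statements all data are rational.

Types of weight zero are discarded. A type is \emph{high} if $s_t>\tau$ and \emph{low} otherwise. We assume that both kinds occur, since otherwise a constant rule is optimal. Let $c_1>\dots>c_m$ be the distinct costs of low types, and put $c_0=\infty$ and $c_{m+1}=0$. Let $z_1<z_2<\cdots$ be the distinct caps, and put $z_0=0$.

As in \citet{BCHJL}, ties go to the smallest allocation, and an agent may choose a quality just above a jump. Formally, $x_t(y)$ is the smallest limit of $y(q_i)$ over sequences $q_i\in[0,Q_t]$ along which her utility tends to its supremum.

\subsection{From Rules to Finite Menus}

A \emph{position} is a number $q\ge0$ or a symbol $q^+$ with $q>0$, read as ``just above $q$''. Positions are ordered by $q<q^+<q'$ whenever $q<q'$. The quality of a position is $|q|=|q^+|=q$. Type $t$ can \emph{afford} position $p$ if $p\le Q_t$. The \emph{effective cost} $\kappa_t$ is $1/s_t$ for a low type and $0$ for a high type.

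\begin{definition}
A \emph{menu} $M$ is a finite set of options $(p,x)$, where $p$ is a position and $x\in[0,1]$, with some option at position $0$. Among the affordable options that maximize $x-\kappa_t|p|$, type $t$ takes one with the smallest $x$. The \emph{value} $V(M)$ is the sum over types of weight times allocation.
\end{definition}

High types thus take the largest allocation they can afford. This is justified by joining the options with slanted steps:
\begin{equation}\label{eq:stair}
y_M(q)=\min\Big\{1,\ c_mq+\max_{(p,x)\in M,\ p\le q}\big(x-c_m|p|\big)\Big\}.
\end{equation}

\begin{lemma}[Menus suffice]\label{lem:menus}
For every rule $y$ there is a menu $M$ with $V(M)\ge u_P(y)$. For every menu $M$ we have $u_P(y_M)\ge V(M)$.
\end{lemma}

The proof is in Appendix~\ref{a:menus}. It follows that $\OPT=\sup_MV(M)$, and that an optimal menu gives an optimal rule.

\subsection{Cutoffs}

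An option can be deleted, without changing any allocation, if another option has a weakly smaller position and a weakly larger allocation. After such deletions the menu is \emph{reduced}: its options $(p_v,x_v)$ satisfy $0=p_0<\dots<p_K$ and $x_0<\dots<x_K$. Write $q_v=|p_v|$. For $v\ge1$ define
\[
U_v(c)=\max_{i<v}\,(x_i-cq_i),\qquad
\theta_v=\min_{i<v,\ q_i<q_v}\frac{x_v-x_i}{q_v-q_i},
\]
and put $\theta_0=\infty$. We call $\theta_v$ the \emph{cutoff} of option $v$. The following is immediate from the definitions.

\begin{fact}\label{fact:cut}
For $v\ge1$, the difference $x_v-cq_v-U_v(c)$ has the sign of $\theta_v-c$. Hence type $t$ takes the last affordable option whose cutoff exceeds $\kappa_t$.
\end{fact}

\section{The Optimal Mechanism for Many-skill, Discrete Types}

\begin{definition}
A \emph{slanted stair} with slope $c$ is a rule $y(q)=\min\{1,\ cq+\sum_{i:\,p_i\le q}h_i\}$. Its \emph{jumps} have positions $p_1<p_2<\cdots$ and heights $h_i>0$. The \emph{top} of jump $i$ is $c|p_i|+h_1+\dots+h_i$, and must be at most $1$.
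\end{definition}

\begin{definition}
The \emph{anchors} are the position $0$, the positions $Q_t$ for high types $t$, and the positions $Q_t^+$ for low types $t$. A jump is \emph{anchored} if its position is an anchor. A jump with position $p>0$ and top $x$ is \emph{tight} if, for some $k<m$,
\[
x-c_k|p|=\sup_{q<p}\,\big(y(q)-c_kq\big).
\]
\end{definition}

In words, an agent with cost $c_k$ is indifferent between the top of a tight jump and the best that the rule offers below it.

\begin{theorem}[Main Result]\label{thm:main}
Every admission game with $N$ types has an optimal rule that is a slanted stair with slope $c_m$ and at most $N+1$ jumps, such that:
\begin{enumerate}
\item every jump, with at most one exception, is both anchored and tight;
\item if there is an exceptional jump, then it is anchored or tight, and the rule first reaches $1$ at the cap of a high type.
\end{enumerate}
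\end{theorem}

There can be exponentially many rules of this form, so an efficient algorithm needs more than a search.

\begin{theorem}[Running Time]\label{thm:time}
Consider admission games with $N$ types and $m$ low skills.
\begin{enumerate}
\item An optimal rule can be computed with $O(m^2(2N+1)^{m+2})$ arithmetic operations on rationals of polynomial length.
\item For $\eps\in(0,1)$, a rule with payoff at least $(1-\eps)\OPT$ can be computed in time polynomial in the input length and $1/\eps$.
\end{enumerate}
\end{theorem}

\subsection{Discussion of the Characterization in Theorem~\ref{thm:main}}

Suppose $m=1$. No jump is tight, so there is at most one jump, and it is anchored. Keeping its height, slide it left to the nearest position that is $0$ or just above a low cap. The same low types take the jump and receive weakly less. High types receive weakly more, and the point at which the rule reaches $1$ does not move. This is the characterization of \citet{BCHJL}, now for any number of high skills.

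With a second low skill, the principal may want to give each high type a jump of its own, just out of reach of a low type with a slightly smaller cap. The lowest skill limits how tall each jump can be. Many jumps can then be essential.

\begin{proposition}\label{prop:three}
For every $n\ge7$ there is a game with three skills and $n+1$ budgets, drawn independently, with the following property. Every rule that is affine on each of $L$ intervals partitioning $\R_+$ has payoff at most $(4L/n)\OPT$, and $\OPT>0$.
\end{proposition}

The example is in Appendix~\ref{a:three}. A slanted stair with $J$ jumps has at most $J+2$ pieces. So the bound on the number of jumps in Theorem~\ref{thm:main} has the right order, and one jump guarantees no constant fraction of the optimum.

\subsection{The Proof of Theorem~\ref{thm:main}}

The principal's problem is not convex. We cover it by finitely many linear programs, and then count the active constraints at a vertex.

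Let $M$ be a reduced menu in which every option $v\ge1$ is taken by some type, so that $K\le N$. For $v\ge1$, define $j(v)$ by $z_{j(v)-1}<p_v\le z_{j(v)}$. For $1\le k\le m+1$, let $r(v,k)$ be the last option before $v$ with cutoff above $c_k$. The polytope $P(M)$ has the $2K+1$ variables $x'_0$ and $(q'_v,x'_v)_{v\ge1}$, with $q'_0=0$, and these constraints:
\begin{enumerate}
\item[(a)] $x'_0\ge0$ and $x'_K\le1$;
\item[(b)] $z_{j(v)-1}\le q'_v\le z_{j(v)}$ for $v\ge1$;
\item[(c)] $q'_{v-1}\le q'_v$ when $v\ge2$ and $j(v-1)=j(v)$;
\item[(d)] for $v\ge1$ and $1\le k\le m+1$, the difference $(x'_v-c_kq'_v)-(x'_{r(v,k)}-c_kq'_{r(v,k)})$ is nonnegative if $\theta_v>c_k$ and nonpositive otherwise.
\end{enumerate}
For $k=m+1$, constraint (d) says $x'_v\ge x'_{v-1}$, so $P(M)$ is bounded. We read a point of $P(M)$ as a menu. Option $v$ is placed at $q'_v$, or at $(q'_v)^+$ if $q'_v=z_{j(v)-1}>0$. Each type can then afford the same options as in $M$. Let $v(t)$ be the option that $t$ takes in $M$, and let $\ell=\sum_tw_tx'_{v(t)}$.

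\begin{lemma}[Vertex menus]\label{lem:vertex}
On $P(M)$ we have $V\ge\ell$, and some point of $P(M)$ has $\ell=V(M)$. Consequently $\OPT$ is attained at a vertex of one of finitely many polytopes, whose descriptions have polynomial length and depend only on $N$, the caps, and $c_1,\dots,c_m$.
\end{lemma}

\begin{proof}
By Fact~\ref{fact:cut}, the qualities and allocations of $M$ form a point of $P(M)$, and there $\ell=V(M)$. Consider any point of $P(M)$. By (d) and induction on $v$, the last option $i\le v$ with $\theta_i>c_k$ maximizes $x'_i-c_kq'_i$ over the options $0,\dots,v$. So $v(t)$ is still a maximizer for type $t$. A high type therefore receives exactly $x'_{v(t)}$, and a low type receives at most $x'_{v(t)}$. This gives $V\ge\ell$.

Any menu can be reduced, and stripped of the untaken options $v\ge1$, without changing its value. A vertex maximizing $\ell$ on the resulting polytope is at least as good. Only finitely many polytopes arise.
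\end{proof}

Call option $v\ge1$ \emph{anchored} if $p_v$ is an anchor, and \emph{tight} if $\theta_v\in\{c_1,\dots,c_m\}$.

\begin{lemma}[One degree of freedom]\label{lem:one}
There is an optimal reduced menu with $1\le K\le N$, and with $p_K$ equal to the cap of a high type, in which at most one of the following $2K+1$ conditions fails:
\[
x_0=0;\qquad v\text{ is anchored}\ \ (1\le v\le K);\qquad v\text{ is tight}\ \ (1\le v\le K).
\]
If one fails, then $x_K=1$. An unanchored option has $z_{j-1}<q_v<z_j$ for some $j$.
\end{lemma}

\begin{proof}
Take an optimal menu with the fewest options. Every such menu is reduced, and each of its options $v\ge1$ is taken.

We have $K\ge1$. Indeed, given a single option $(0,x_0)$, take a small $\delta>0$ and $x\in[0,1-\delta]$ with $x\le x_0\le x+\delta$. The options $(0,x)$ and $(\delta/c_m,x+\delta)$ give $x$ to all low types and $x+\delta$ to all high types, which is strictly better.

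Some high type can afford option $K$, since otherwise deleting it would not lower the value. Move option $K$ up to the smallest high cap that is at least $p_K$. High types are unaffected, and low types receive weakly less. Call the resulting optimal menu $M$.

Now maximize $\ell$ over the face $q'_K=z_{j(K)}$ of $P(M)$, and take a maximizing vertex. By Lemma~\ref{lem:vertex} it is an optimal menu. By minimality, its $K+1$ options have distinct positions and distinct allocations. So no constraint (c) is active, and no constraint (d) with $k=m+1$ is active.

For each $v$, at most one constraint (b) is active. The subtracted term in (d) equals $U_v(c_k)$ in the new menu. By Fact~\ref{fact:cut}, that constraint is active exactly when the new cutoff of $v$ equals $c_k$, which happens for at most one $k$. There are thus $2K+2$ slots for active constraints: two from (a), and two for each $v\ge1$. A vertex fills at least $2K+1$ of them.

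It remains to anchor each option that has an active constraint (b). Its position is $z$ or $z^+$ for some cap $z$. If it is $z$ and no high type has cap $z$, move it to $z^+$. This only removes the largest affordable allocation from some low types. If it is $z^+$ and no low type has cap $z$, move it to $z$. This only gives some high types another option. Neither move lowers the value, so by minimality neither puts two options at one position. Qualities, allocations and cutoffs are unchanged, and so is $p_K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $M$ be the menu of Lemma~\ref{lem:one}. By Lemma~\ref{lem:menus}, $y_M$ is optimal. By Fact~\ref{fact:cut}, the maximum in \eqref{eq:stair} increases exactly at the options $v\ge1$ with $\theta_v>c_m$. So $y_M$ is a slanted stair with slope $c_m$. It has a jump with top $x_v$ at each such option, and a jump at $0$ if $x_0>0$.

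Since $c_k\ge c_m$, we have $\sup_{q<p_v}(y_M(q)-c_kq)=U_v(c_k)$ for $k\le m$. Hence a jump that comes from a tight option is tight. A jump that is not both anchored and tight must come from the one failing condition of Lemma~\ref{lem:one}, and it keeps the other property. In that case $x_K=1$ and every cutoff is at least $c_m$. The strictly increasing expression inside the minimum in \eqref{eq:stair} then equals $1$ at $p_K$, which is a high cap.
\end{proof}

\subsection{The Proof of Theorem~\ref{thm:time}}

For computation we describe a menu by its cutoffs instead of its allocations. A \emph{layout} $D$ consists of a \emph{base} $x_0\ge0$ and finitely many \emph{marks} $(p,\theta)$, with distinct positions $p>0$ and \emph{labels} $\theta>0$. With $\max\emptyset=0$, define
\begin{align*}
\rho_D(c,Q)&=\max\{|p|:\ (p,\theta)\in D,\ p\le Q,\ \theta>c\},\\
X_D(c,Q)&=x_0+\int_0^\infty\rho_D(\max\{c,\lambda\},Q)\,d\lambda .
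\end{align*}
The \emph{value} of $D$ is $V(D)=\sum_tw_tX_D(\kappa_t,Q_t)$, and its \emph{height} is $H(D)=X_D(0,\infty)$. The height is the base plus the area of the union of the rectangles $[0,\theta]\times[0,|p|]$.

\begin{lemma}[Layouts]\label{lem:layout}
\begin{enumerate}
\item For a reduced menu $M$, the layout with base $x_0$ and marks $(p_v,\theta_v)$, $v\ge1$, has value $V(M)$ and height $x_K$.
\item From a layout $D$ with $H(D)\le1$ one can compute a menu of value at least $V(D)$.
\item Multiplying the base and all labels of $D$ by $\alpha\in(0,1]$ gives a layout of height $\alpha H(D)$ and value at least $\alpha V(D)$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{a:layout}. So it suffices to maximize value over layouts of height at most $1$. We first show how to optimize the marks that do not affect the height.

For positions $a<b\le\infty$, let $W(\theta,a,b)$ be the total weight of the types with $\kappa_t<\theta$ and $a\le Q_t<b$. For a set $D$ of marks strictly between $a$ and $b$, define the score
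\[
S_{a,b}(D)=\sum_{t:\ a\le Q_t<b}w_t\int_0^\infty\max\big\{0,\ \rho_D(\max\{\kappa_t,\lambda\},Q_t)-|a|\big\}\,d\lambda .
\]
Let $(e,\theta)$ be a mark of $D$ with the largest label, and let $D_<$ and $D_>$ be the marks before and after it. Then
\begin{equation}\label{eq:split}
S_{a,b}(D)=\theta\,(|e|-|a|)\,W(\theta,e,b)+S_{a,e}(D_<)+S_{e,b}(D_>).
\end{equation}
To see this, note that a type with $Q_t<e$ is affected only by $D_<$. For $Q_t\ge e$, both $\rho_D$ and $\rho_{D_>}$ vanish when $\max\{\kappa_t,\lambda\}\ge\theta$. Otherwise $\rho_D=\max\{|e|,\rho_{D_>}\}$.

Fix finite sets $\Pos$ of positions and $\Theta$ of labels. Let $G(a,b,\theta)$ be the largest score $S_{a,b}$ of a set of marks from $\Pos\times\Theta$ with labels at most $\theta$. By \eqref{eq:split}, $G(a,b,\theta)$ is the larger of $0$ and
\[
\max_{\substack{e\in\Pos,\ a<e<b\\ \theta'\in\Theta,\ \theta'\le\theta}}\Big[\theta'(|e|-|a|)\,W(\theta',e,b)+G(a,e,\theta')+G(e,b,\theta')\Big].
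\]
Using prefix sums for $W$ and a running maximum over $\theta'$, we can tabulate $G$ for all $a,b\in\Pos\cup\{0\}$ in $O((|\Pos|^3+N)|\Theta|)$ operations.

The \emph{spine} of a layout consists of the marks whose label exceeds all later labels. List them as $(a_1,\theta_1),\dots,(a_r,\theta_r)$, with positions increasing and labels decreasing, and put $a_0=0$. The marks between $a_{i-1}$ and $a_i$ can have any labels up to $\theta_i$. The height is
\begin{equation}\label{eq:height}
H=x_0+\sum_{i=1}^r\theta_i\,(|a_i|-|a_{i-1}|).
\end{equation}
Apply \eqref{eq:split} at $a_1,\dots,a_r$ in turn. Among layouts with a given base and spine, and with all other marks in $\Pos\times\Theta$, the best value is
\begin{equation}\label{eq:worth}
F=x_0\sum_tw_t+\sum_{i=1}^r\Big[\theta_i(|a_i|-|a_{i-1}|)\,W(\theta_i,a_i,\infty)+G(a_{i-1},a_i,\theta_i)\Big].
\end{equation}

It remains to choose the base and the spine. Let $\Pos_0=\{z_j,z_j^+:j\ge1\}$ and $\Theta_0=\{c_1,\dots,c_m\}$. Call a layout \emph{regular} if its base is $0$ and its marks lie in $\Pos_0\times\Theta_0$. By Lemmas~\ref{lem:one} and~\ref{lem:layout}, there is a layout $D^*$ with value $\OPT$ and height at most $1$ that is regular except for at most one \emph{free number}. If there is a free number, then $H(D^*)=1$. The free number is one of the following:
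\begin{itemize}
\item the base, with range $[0,\infty)$;
\item the label of a mark $(p,\theta)$, interior to its range $[c_{k+1},c_k]$, where $0\le k\le m$;
\item the quality of a mark $(p,\theta)$, interior to its range $[z_{j-1},z_j]$.
\end{itemize}
At a finite endpoint of the range the layout becomes regular. Here we read $z_{j-1}$ as $z_{j-1}^+$, delete a mark of label or quality $0$, and keep the larger label if two marks share a position.

\begin{lemma}[Moving the free number]\label{lem:free}
On the range of the free number, $H$ is affine with slope $\eta\ge0$. In the three cases, $\eta$ is at most $1$, $|p|$ and $\theta$, respectively. Moreover, $V$ is bounded below by an affine function that equals $\OPT$ at $D^*$.
\end{lemma}

\begin{proof}
This is clear for the base. Otherwise let $\rho'$ be the function $\rho$ of the other marks. For $Q\ge p$, the mark $(p,\theta)$ adds
\[
\mathbf 1[c<\theta]\int_0^\theta\max\big\{0,\ |p|-\rho'(\max\{c,\lambda\},Q)\big\}\,d\lambda
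\]
to $X(c,Q)$. The values of $\rho'$ lie in $\{z_0,z_1,\dots\}$, so this amount is affine in $|p|$ on its range. For $c\in\Theta_0\cup\{0\}$, the integrand changes only at $\lambda\in\Theta_0$, so the amount is also affine in $\theta$ on its range, with one exception. At $\theta=c_{k+1}>0$ it drops to $0$ for $c=c_{k+1}$. This affects only low types, so it can only raise $V$. Taking $(c,Q)=(0,\infty)$ gives the claims about $H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}, part 1]
Suppose there is a free number and $\eta=0$. Its range is then bounded, because the base has slope $1$ and a label above $c_1$ has slope $|p|>0$. By Lemma~\ref{lem:free}, one endpoint gives a regular optimal layout.

Suppose instead that $\eta>0$. If the free number belongs to a mark, then that mark is on the spine. Otherwise a later mark's rectangle would contain its rectangle, even after a small change of the free number. In every case the free number has coefficient $\eta$ in \eqref{eq:height}, so the equation $H=1$ determines it.

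It therefore suffices to enumerate the following candidates for the base and spine.
\begin{itemize}
\item Regular spines, with base $0$ or the base that gives $H=1$. Each $c_k$ is assigned a position in $\Pos_0$ or none, so there are at most $(2N+1)^m$ such spines.
\item Spines with one free label. There are at most $2N(2N+1)^m$ of them.
\item Spines with one free quality. There are at most $m(2N+1)^{m-1}$ of them.
\end{itemize}
Discard candidates that are not valid or have $H>1$, and evaluate the rest by \eqref{eq:worth}. One table for $\Pos_0\times\Theta_0$ evaluates each candidate of the first two kinds in $O(m)$ operations. For the third kind, recompute the table with the extra position in $O(mN^3)$ operations. The total is $O(m^2(2N+1)^{m+2})$. Lemmas~\ref{lem:layout} and~\ref{lem:menus} turn the best layout into an optimal rule.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}, part 2]
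Let $\delta=\eps/2$. If $D^*$ has a free number, divide its range at the multiples of $\delta$, $\delta/|p|$ or $\delta/\theta$, in the three cases respectively. Consider the piece that contains the free number. By Lemma~\ref{lem:free}, one of its endpoints gives value at least $\OPT$ and height at most $1+\delta$.

In $D^*$ we have $x_0\le1$ and $\theta|p|\le1$. So, in all cases, some layout with value at least $\OPT$ and height at most $1+\delta$ has its base in $\{0\}\cup\{i\delta\}$ and its marks in $\Pos\times\Theta$, where
\[
\Pos=\Pos_0\cup\{i\delta/c_k\},\qquad\Theta=\Theta_0\cup\{i\delta/z_j\},
\]
with $1\le i\le\lceil1/\delta\rceil$, $1\le k\le m$ and $j\ge1$. At most one of its labels lies outside $\Theta_0$, so its spine has at most $m+1$ marks.

Tabulate $G$ for these sets. Define the \emph{charge} of a base and spine by rounding each term of \eqref{eq:height} up to a multiple of $\delta/(m+1)$. The layout above has charge at most $1+2\delta=1+\eps$. Each term of \eqref{eq:height} and \eqref{eq:worth} involves only the base or two consecutive spine marks. A dynamic program over the last spine mark and the total charge therefore maximizes $F$, subject to charge at most $1+\eps$, in polynomial time.

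The result has value at least $\OPT$ and height at most $1+\eps$. Apply Lemma~\ref{lem:layout}(3) with $\alpha=1/(1+\eps)$, and convert the layout to a rule. Since $\OPT\ge0$, its payoff is at least $(1-\eps)\OPT$.
\end{proof}

\section{Hardness of Exact Optimization}

With a single budget, a threshold rule separates high from low types perfectly \citep{BCHJL}. This section shows that a second budget makes the problem hard.

\begin{theorem}\label{thm:hard}
Consider deciding whether $\OPT$ is at least a given rational number. Restrict to games in which skill and budget are independent and there is one high skill.
\begin{enumerate}
\item The problem is NP-complete, even with two equally likely budgets.
\item When the number of budgets is unrestricted, the problem has no algorithm with running time $f(m)\,I^{o(m)}$, where $I$ is the input length and $f$ is any function, unless the Exponential Time Hypothesis fails.
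\end{enumerate}
\end{theorem}

\subsection{A Location Problem}

We reduce from \textsc{Selection}. The input is an integer $S\ge0$ and $d\ge2$ finite sets $Y_1,\dots,Y_d$ of nonnegative integers, each containing $0$. The question is whether one can pick an element from each set so that the sum is $S$. With sets of size two this is \textsc{Subset Sum}. Put $\gamma_k=d+2-k$.

\begin{lemma}\label{lem:loc}
From an instance of \textsc{Selection} one can compute in polynomial time positive rationals $A,T,\Lambda_0$ and a step function $\Gamma:\R_+\to\R_+$ with the following properties. The function $\Gamma$ is nonincreasing and right-continuous, all its drops lie in $[7A/8,A)$, and $\Gamma(A)=0$. Call a vector $a$ \emph{feasible} if $0=a_0\le a_1\le\dots\le a_d\le A$ and $\sum_ka_k=T$, and let
\[
\Lambda(a)=\sum_{k=1}^d\gamma_k\,(a_k-a_{k-1})\,\Gamma(a_k).
\]
For a yes-instance, some feasible $a$ with $7A/8\le a_1<\dots<a_d<A$ has $\Lambda(a)\le\Lambda_0+\frac14$. For a no-instance, every feasible $a$ has $\Lambda(a)\ge\Lambda_0+\frac12$.
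\end{lemma}

The proof is in Appendix~\ref{a:loc}.

\subsection{The Reduction}

Let $B=A+T$. Throughout this subsection, multiply allocations and utilities by $B$. Allocations then lie in $[0,B]$, and skill $s$ has cost $B/s$. Let $\Delta_Q$ be the size of the drop of $\Gamma$ at $Q$, so that $\Gamma(a)=\sum_{Q>a}\Delta_Q$. For a parameter $\eps>0$, consider a game with the following types. Weights are given up to a common positive factor.
\begin{itemize}
\item The \emph{target} is a high type with cap $A$ and weight $2$.
\item \emph{Pacer} $i$, for $1\le i\le d+1$, is a low type with cost $i$ and budget $1$. Its weight is $-1/(i(i+1))$ for $i\le d$, and $-1$ for $i=d+1$.
\item For each drop $Q$, a \emph{guard} is a low type with cap $Q$, cost below $1$, and weight $-\eps\Delta_Q$.
\item There are three kinds of \emph{bystanders}: (i) high types with caps at least $A$ and total weight $w$; (ii) low types with caps at most $A/2$; and (iii) low types with budget $1$, cost below $1$, and total weight $-\eps\omega$.
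\end{itemize}
The caps, the costs and $\omega$ do not depend on $\eps$. Let $C=A+B+Bw-\eps B\omega$.

\begin{lemma}\label{lem:red}
One can compute in polynomial time an $\eps>0$ such that $\OPT\ge C-\eps(\Lambda_0+\frac14)$ exactly for yes-instances.
\end{lemma}

\begin{proof}
\emph{The target and the pacers.} Fix a menu. Let the target receive $X^*$, and let pacer $i$ have allocation $X_i$, quality $r_i$ and utility $u_i\ge0$. An option that pacer $i$ cannot afford has quality at least $B/i$, and so would give her utility at most $0$. Hence her choice maximizes $x-i|p|$ over the whole menu. It follows that $r_{i+1}\le u_i-u_{i+1}\le r_i$, and so
\[
\frac{X_i}{i(i+1)}=\frac{u_i+ir_i}{i(i+1)}\ge\frac{u_i}{i}-\frac{u_{i+1}}{i+1}\qquad(i\le d).
\]
Also $X_{d+1}\ge u_{d+1}$ and $u_1\ge X^*-A$. The joint contribution $V_0$ of the target and the pacers therefore satisfies
\[
V_0\le2X^*-u_1-\Big(X_{d+1}-\frac{u_{d+1}}{d+1}\Big)\le X^*+A\le A+B.
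\]
We have $V_0=A+B$ if and only if
\begin{equation}\label{eq:equal}
X^*=B,\qquad u_1=T,\qquad X_{d+1}=0,\qquad r_i=u_i-u_{i+1}\quad(i\le d).
\end{equation}

\emph{Yes-instances.} Take $a$ from Lemma~\ref{lem:loc}. Offer $(0,0)$, the options $\big(a_k^+,\ \sum_{j\le k}\gamma_j(a_j-a_{j-1})\big)$ for $1\le k\le d$, and $(A,B)$. Since $\sum_{j\le d}\gamma_j(a_j-a_{j-1})+(A-a_d)=B$, these points form a concave polygon with slopes $d+1,d,\dots,1$. Pacer $d+1-k$ takes option $k$ and is indifferent between it and the next option. So \eqref{eq:equal} holds. Each guard takes the last option she can afford, so the guards contribute $-\eps\Lambda(a)$. Bystanders of kinds (i) and (iii) receive $B$, and those of kind (ii) receive $0$. The value is $C-\eps\Lambda(a)\ge C-\eps(\Lambda_0+\frac14)$.

\emph{No-instances.} By Lemma~\ref{lem:vertex} and Cramer's rule, we can compute an integer $J$ of polynomial length, not depending on $\eps$, such that $V_0-A-B$ has denominator at most $J$ at every vertex menu. Set $\eps=1/(J(B\omega+\Lambda_0+1))$, and consider an optimal vertex menu. If $V_0<A+B$, its value is at most
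\[
A+B-1/J+Bw=C-\eps(\Lambda_0+1).
\]

Otherwise \eqref{eq:equal} holds. Put $a_k=r_{d+1-k}$. Then $a_0=0$, the $a_k$ are nondecreasing, $\sum_ka_k=u_1=T$, and $a_d=X_1-u_1\le A$. So $a$ is feasible. Also $X_i-X_{i+1}=(i+1)(r_i-r_{i+1})$, so pacer $d+1-k$ receives $\sum_{j\le k}\gamma_j(a_j-a_{j-1})$.

Suppose that $(p,x)$ maximizes utility over the whole menu at some cost $i\ge1$, and that a low type with cost $c<1$ can afford it. Let $(p',x')$ be her choice. Then $c(|p'|-|p|)\le x'-x\le i(|p'|-|p|)$, which forces $|p'|\ge|p|$ and $x'\ge x$. Thus a guard with cap above $a_k$ receives at least as much as pacer $d+1-k$, and the guards contribute at most $-\eps\Lambda(a)$. The target's option is a maximizer at cost $1$, because $u_1=B-A$. So bystanders of kind (iii) receive $B$. The value is at most $C-\eps\Lambda(a)\le C-\eps(\Lambda_0+\frac12)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
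The problem is in NP by Lemmas~\ref{lem:menus} and~\ref{lem:vertex}. We realize the game above by two product distributions. In both, each skill $s$ is assigned a \emph{magnitude}, and has probability proportional to its magnitude divided by $|s-\tau|$. Both use the pacer skills $B/i$, whose magnitudes are the absolute values of the pacers' weights, and one high skill $4B$ with magnitude $2$. Let $b=A/(4B)$.

\emph{Part 1.} The budgets are $b$ and $1$, equally likely. For each drop $Q$, add the skill $Q/b$ with magnitude $\eps\Delta_Q$. These skills lie strictly between $B$ and $4B$. Put $\tau$ midway between the largest of them and $4B$.

With budget $b$, the high skill is the target, the skills $Q/b$ are the guards, and the pacer skills are bystanders of kind (ii). With budget $1$, they are respectively a bystander of kind (i), bystanders of kind (iii) with $\omega=\Gamma(0)$, and the pacers. Lemma~\ref{lem:red} gives NP-hardness.

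\emph{Part 2.} Add the single skill $2B$ with magnitude $\eps$, and let $\tau=3B$. Then $m=d+2$. The budgets are $1$, $b$, and $Q/(2B)$ for each drop $Q$, with probabilities proportional to $1$, $1$ and $\Delta_Q$.

The target is $(4B,b)$, the guards are $(2B,Q/(2B))$, and the pacers are $(B/i,1)$. The other types with skill $4B$ have caps above $A$. The type $(2B,1)$ is of kind (iii), with $\omega=1$. All remaining types are low and have caps at most $A/2$. So Lemma~\ref{lem:red} applies.

Under the Exponential Time Hypothesis, there is $\delta>0$ such that 3-SAT with $n$ variables and clauses in total cannot be solved in time $O(2^{\delta n})$ \citep{IPZ}. By the textbook reduction, the same holds, with a smaller $\delta$, for \textsc{Subset Sum} with $n$ items of $O(n)$ bits. Split the items into $d$ nearly equal groups, and let $Y_k$ be the set of subset sums of group $k$. For fixed $d$, the resulting game has length $(2^{n/d}n)^{O(1)}$, where the exponent does not depend on $d$. For a large enough fixed $d$, an algorithm with running time $f(m)I^{o(m)}$ would solve \textsc{Subset Sum} in time $O(2^{\delta n})$.
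\end{proof}

\appendix
\section{Deferred Proofs of Propositions and Lemmas}

\subsection{Proof that Menus Suffice (Lemma~\ref{lem:menus})}\label{a:menus}

Fix a rule $y$. For each type $t$, take a maximizing sequence $q_i$ with $y(q_i)\to x_t(y)$. Pass to a subsequence with $q_i\to q$ and either all $q_i\le q$ or all $q_i>q$. Let $p_t=q^+$ if the second case holds and $q>0$, and let $p_t=q$ otherwise. Let $M$ consist of $(0,y(0))$ and the options $(p_t,x_t(y))$.

Type $t$ can afford $p_t$. Any type that can afford $p_t$ can afford all late terms of the sequence. So no affordable option gives a type more than her supremum utility under $y$, and her own option gives exactly that utility. A low type therefore receives at most $x_t(y)$ in $M$. A high type receives at least $x_t(y)$. Hence $V(M)\ge u_P(y)$.

Now fix a menu $M$. Under $y_M$, the utility of a high type rises at rate at least $c_m-1/s_t>0$ until she reaches her cap or the rule reaches $1$, and in the latter case it then falls. So she receives $y_M(Q_t)$, which is at least her allocation in $M$.

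Consider a low type with cost $c\ge c_m$. For each $q\le Q_t$ there is an option $(p,x)$ with $p\le q$ and
\[
y_M(q)-cq\le x+c_m(q-|p|)-cq\le x-c|p|.
\]
So her supremum utility under $y_M$ is at most her utility in $M$. She approaches that utility by choosing the position that she takes in $M$, or by approaching it from above if it has the form $q^+$. Along this maximizing sequence, her allocation tends to her allocation in $M$. By tie-breaking she receives no more than that. Hence $u_P(y_M)\ge V(M)$. \qed

\subsection{Proof of the Properties of Layouts (Lemma~\ref{lem:layout})}\label{a:layout}

Note that $X_D(c,Q)=x_0+c\,\rho_D(c,Q)+\int_c^\infty\rho_D(\lambda,Q)\,d\lambda$.

\emph{Part 1.} By Fact~\ref{fact:cut}, an agent with effective cost $c$ and cap $Q$ takes quality $\rho_D(c,Q)$. As a function of $c$, her utility is continuous and piecewise linear, has slope $-\rho_D(c,Q)$, and equals $x_0$ for large $c$. Her utility is therefore $x_0+\int_c^\infty\rho_D(\lambda,Q)\,d\lambda$, and her allocation is $X_D(c,Q)$. The case $(c,Q)=(0,\infty)$ gives the height.

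\emph{Part 2.} Offer $(0,x_0)$ and the option $(p,X_D(0,p))$ for each mark $(p,\theta)$. Fix $c$ and $Q$, and let $U=x_0+\int_c^\infty\rho_D(\lambda,Q)\,d\lambda$. For $p\le Q$ we have $\rho_D(\lambda,p)\le|p|$ and $\rho_D(\lambda,p)\le\rho_D(\lambda,Q)$. Using the first bound for $\lambda<c$ and the second for $\lambda\ge c$ gives $X_D(0,p)-c|p|\le U$. Also $x_0\le U$.

Equality holds at the last affordable mark with label above $c$, or at position $0$ if there is none. That option is a maximizer, and its allocation is $X_D(c,Q)$. So high types receive exactly $X_D(\kappa_t,Q_t)$, and low types receive at most that.

\emph{Part 3.} A change of variable shows that scaling replaces $X_D(c,Q)$ by $\alpha X_D(c/\alpha,Q)$. The function $X_D$ is nonincreasing in $c$. So the height and the terms of high types are multiplied by exactly $\alpha$. The allocation of a low type becomes at most $\alpha$ times its old value. \qed

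\subsection{Example of Insufficiency of Few Jumps (Proposition~\ref{prop:three})}\label{a:three}

Let $Q_j=16^{j-n}$ for $1\le j\le n$, and let $P=\sum_j1/Q_j$. The skills are $1$, $2n$ and $4n$, and $\tau=3n$. The budgets are $b_j=Q_j/(4n)$, with relative probability $1/Q_j$, and $1$, with relative probability $1$. Choose the skill probabilities so that, up to a common factor, a budget of relative probability $\pi$ gives the three skills the weights $-P\pi$, $-3\pi$ and $\pi$. With budget $b_j$, the middle skill has cap $Q_j/2$ and the high skill has cap $Q_j$.

Offer $(0,0)$ and the options $(Q_j,Q_j)$. Skill $1$ takes $(0,0)$. With budget $b_j$, the high skill receives $Q_j$ and the middle skill receives at most $Q_j/16$. With budget $1$, both receive $1$. Hence $\OPT\ge13n/16-2\ge n/2$.

Now let $y$ have $L$ affine pieces, and put $\bar y(Q)=\sup_{q\le Q}y(q)$. Let $u\ge0$ be the supremum utility of the type with skill $1$ and budget $1$. Then $u\ge\bar y(Q_j)-Q_j$ for all $j$. Her allocation is at least $u$, so she contributes at most $-\sum_ju/Q_j$. Group the $j$th term of this sum with the middle and high types of budget $b_j$. Each group contributes at most $(\bar y(Q_j)-u)/Q_j\le1$.

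Suppose that the window $[Q_j/4,Q_j]$ lies in one piece. Then $y(Q_j)=3y(Q_j/2)-2y(Q_j/4)$, so $\bar y(Q_j)\le3\bar y(Q_j/2)$. The middle type's allocation is at least her utility, which is at least $\bar y(Q_j/2)-Q_j/(4n)$. So group $j$ contributes at most $3/(4n)$.

The windows are disjoint, so at most $L-1$ of them fail to lie in one piece. The high type with budget $1$ contributes at most $1$, and all remaining types are low. Therefore $u_P(y)\le(L-1)+\frac34+1\le2L\le(4L/n)\OPT$. \qed

\subsection{Proof of Hardness of the Location Problem (Lemma~\ref{lem:loc})}\label{a:loc}

\paragraph*{Construction}
Let $\mu=\max\{1,\ S,\ \sum_k\max Y_k\}$, $R=4d$, $Z=64^d\mu^2$ and $A=ZR^{d+1}$. Define
\[
\bar a_k=A(1-R^{-k})\quad(0\le k\le d+1),\qquad g_k=\bar a_k-\bar a_{k-1}=A(R-1)R^{-k}\ge Z\quad(1\le k\le d+1).
\]
Let $\beta_k=64^{d-k}$ for $0\le k\le d$, and let $\beta_{d+1}=0$. Set $T=S+\sum_{k=1}^d\bar a_k$ and $\Lambda_0=\sum_{k=1}^dg_k\beta_k$. For $1\le k\le d$ and $f\in Y_k$, let
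\[
\phi_k(f)=\frac{g_k\beta_k+\beta_{k+1}f}{g_k+f}.
\]
This is decreasing in $f$, and
\begin{equation}\label{eq:phi}
0\le\beta_k-\phi_k(f)\le\mu\beta_k/Z,\qquad\phi_k(f)-\beta_{k+1}\ge\beta_k/2 .
\end{equation}
Let $\Gamma=\beta_0/\gamma_0$ on $[0,\bar a_1)$, and let $\Gamma=0$ from $\bar a_{d+1}$ on. For $1\le k\le d$ and $0\le e<g_{k+1}$, let $\Gamma(\bar a_k+e)=\phi_k(f)/\gamma_k$, where $f$ is the largest element of $Y_k$ not exceeding $e$.

For $0\le k\le d$, the values of $\Gamma$ on $[\bar a_k,\bar a_{k+1})$ lie in $[\beta_k/(2\gamma_k),\ \beta_k/\gamma_k]$. Since $\gamma_k\le2\gamma_{k+1}$, the function $\Gamma$ is nonincreasing. Its drops lie in $[\bar a_1,\bar a_{d+1}]\subset[7A/8,A)$.

\paragraph*{An identity}
For feasible $a$, write $e_k=a_k-\bar a_k$. Then $e_0=0$ and $\sum_ke_k=S$. Call an index $k\ge1$ \emph{good} if $0\le e_k<g_{k+1}$. For good $k$, let $f_k$ be the largest element of $Y_k$ not exceeding $e_k$, and write $\phi_k=\phi_k(f_k)$. The $k$th term of $\Lambda(a)$ is then $(g_k+e_k-e_{k-1})\phi_k$, which equals
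\begin{equation}\label{eq:term}
g_k\beta_k+(\beta_{k+1}e_k-\beta_ke_{k-1})+(e_k-f_k)(\phi_k-\beta_{k+1})+e_{k-1}(\beta_k-\phi_k).
\end{equation}
The second summand telescopes, and its sum over all $k$ is $0$.

\paragraph*{Yes-instances}
Choose $e_k=f_k\in Y_k$ with sum $S$. Every index is good, and $7A/8\le a_1<\dots<a_d<A$. By \eqref{eq:phi} and \eqref{eq:term}, $\Lambda(a)-\Lambda_0\le\mu^2\beta_1/Z\le\frac14$.

\paragraph*{No-instances}
If every index is good, then \eqref{eq:phi} and \eqref{eq:term} give $\Lambda(a)-\Lambda_0\ge\frac12(S-\sum_kf_k)$. The number $S-\sum_kf_k$ is a nonnegative integer and is not zero, so this is at least $\frac12$.

Otherwise let $k$ be the first index that is not good, and let $E=\sum_{j<k}e_j\ge0$. If $e_k\ge g_{k+1}$, then $a_j\ge\bar a_{k+1}$ for all $j\ge k$. This gives
\[
S\ge\sum_{j\ge k}\big[(A-\bar a_j)-(A-a_j)\big]\ge AR^{-k}-dAR^{-k-1}=\tfrac34AR^{-k}>\mu,
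\]
a contradiction. So $e_k<0$. Since $\sum_{j>k}e_j\le\sum_{j>k}AR^{-j}\le g_k/4$, we have $e_k\ge-E-g_k/4$. Hence
\[
a_k-a_{k-1}=g_k+e_k-e_{k-1}\ge\tfrac34g_k-2E .
\]
By \eqref{eq:phi} and \eqref{eq:term}, the first $k-1$ terms of $\Lambda(a)$ sum to at least
\[
\sum_{j<k}g_j\beta_j+\tfrac12\beta_{k-1}\max\{0,E-\mu\}.
\]
Since $a_k<\bar a_k$, we have $\Gamma(a_k)\ge\beta_{k-1}/(2\gamma_{k-1})$. So the $k$th term is at least $(a_k-a_{k-1})\beta_{k-1}/4$. All later terms are nonnegative.

If $E\ge g_k/4$, then $E-\mu\ge g_k/8$. If $E<g_k/4$, then $a_k-a_{k-1}\ge g_k/4$. In both cases
\[
\Lambda(a)\ge\sum_{j<k}g_j\beta_j+\frac{g_k\beta_{k-1}}{16}=\sum_{j<k}g_j\beta_j+4g_k\beta_k .
\]
Finally, $\sum_{j\ge k}g_j\beta_j\le2g_k\beta_k$. Therefore $\Lambda(a)\ge\Lambda_0+2g_k\beta_k\ge\Lambda_0+\frac12$. \qed

\end{document}
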